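# On the Limits of Local Beliefs for Minimizing Adversarial Counterfactual Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief-based defenses in adversarial reinforcement learning (RL) choose an action by examining the states near the current observation. The A2B belief of Belaire, Sinha and Varakantham looks one attack radius away, and their A3B belief looks two. We determine how much can be gained by looking $k$ radii away, for $\ell_\infty$ attacks on finite MDPs with states in $\mathbb R^d$ and $m$ actions. When the state process is stationary and unaffected by actions, the best worst-case approximation factor of a memoryless defense of radius $k\ge2$ is

$$\exp\Theta\Big(\frac d{k^2}+\frac{\sqrt{d\min\{d,\log m\}}}k\Big).$$

When actions can move the state by a bounded distance and the discount is fixed, no finite factor is possible in general. The best additive error against policies of the same kind is then $\Theta(\min\{1,d/k\})$ without memory and $\Theta(\min\{1,\sqrt d/k\})$ with memory. The first of these lower bounds uses exponentially many actions, and the second uses two. For $k=o(\sqrt d)$, every defense of radius $k$ can be held to nearly the return of a coin flip in an MDP that has an almost perfect defense.

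## 1 Introduction

An adversary who perturbs the observations of an RL agent hides the true state. Belaire et al. (2025) respond by minimizing the Adversarial Counterfactual Error (ACoE), the return lost to the attack, while maximizing the unattacked return. Their method requires a belief about the true state, and they propose two. A2B scores each state that could have produced the observation. A3B also asks what else the adversary could have done from that state, and it performs better in most of their experiments.

This suggests a hierarchy. The adversary's alternatives depend on the defender's actions at other observations, which depend on beliefs about still other states. Each further level of reasoning examines a larger neighborhood. One might hope that a few levels, with a well-chosen score in place of KL divergence, come close to the best robust policy. The authors also raise beliefs built from several observations as a direction for future work.

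We study all such constructions together by limiting only how far from its observations a defense may inspect the model. The radius needed for a near-optimal defense grows with the dimension, and we find its order.

**Contributions:**

- For stationary state processes that actions do not affect, we determine the best approximation factor of memoryless defenses, up to absolute constants in the exponent. A constant factor requires, and is achieved at, radius of order $\sqrt{d\min\{d,\log m\}}$.
- It follows that tabular policy improvement with A2B, A3B or any other belief of radius two needs at least this order of rounds.
- For controlled dynamics with bounded steps, fixed discount and unrestricted finite action sets, we show that a small constant additive error takes radius $\Theta(d)$ without memory and $\Theta(\sqrt d)$ with memory.
- We show that the lower bounds survive any fixed amount of global information, such as the weights of a trained network, provided the MDP may be larger.

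## 2 Related Work

**Beliefs and Pessimism in Adversarial RL:** We use the observation attacks of Zhang et al. (2020). Sun and Zheng (2024) act pessimistically over the states near an observation, and bound the gap to the unattacked optimum under Lipschitz assumptions. Belaire et al. (2025) bound the difference between ACoE and its surrogate C-ACoE. Neither result gives an approximation factor relative to the best defense. We know of no earlier matching bounds in terms of the radius inspected.

**History-Dependent Defenses:** Kaplowitz et al. (2026) give an MDP in which a policy with memory beats every memoryless policy. Our separation has a different cause. A perfect memoryless policy exists in our example, but it cannot be assembled from local information.

**Robust Classification:** Optimal binary robust classification is closely related to bipartite vertex cover (Yang et al., 2020). Głuch and Urbanke (2020) defend against $\ell_2$ attacks of size $\epsilon$ using random partitions at a scale proportional to $d\epsilon$. Their guarantee involves the separation of the classes at that larger scale, whereas we compare with the optimum at the original budget. The local learners of Montasser et al. (2022) are restricted in their knowledge of the perturbation sets, which is a different limitation.

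**Local Optimization:** The closest results are those of Kuhn, Moscibroda and Wattenhofer (2016). On $n$-vertex graphs with $k$-hop views, they prove a lower bound of $\Omega(n^{c/k^2}/k)$ for vertex cover and an upper bound of $n^{O(1/k)}$ for covering programs. Fleming et al. (2026) give further locality lower bounds on graphs. These concern graph distance, while our defenses see everything inside a cube in $\mathbb R^d$. We borrow from Kuhn et al. the idea of averaging optimal solutions of local subproblems.

**Tilings and Product Constructions:** Smooth product windows with a $\sqrt d$ overlap scale come from Raz (2011) and Kindler et al. (2008). Our contrast between $d$ and $\sqrt d$ parallels the one between deleting vertices (Bollobás et al., 2008) and deleting edges (Alon and Klartag, 2009) to cut all nontrivial cycles of an $\ell_\infty$ torus. We also use shifted grids (Hochbaum and Maass, 1985) and the principle that fractional covering bounds multiply under products (Lovász, 1975).

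## 3 Adversarial Counterfactual Error of Local Defenses

**The attacked MDP:** An MDP has a finite state set $\mathcal S\subset\mathbb R^d$, $m\ge2$ actions, transitions $T$, rewards $R\in[0,1]$ and discount $\gamma\in(0,1)$. The initial state has law $p/Z$, where $p\ge0$ and $Z=\sum_sp(s)$. All distances are in $\ell_\infty$, and we scale the attack budget to one.

In state $s$ the adversary shows an observation in $N(s)=\{o\in\mathbb R^d:\|o-s\|\le1\}$. It knows the policy and the past, but not the agent's private coins. The agent does not observe rewards. A *memoryless* policy draws each action independently from a distribution $\pi(o)$. Our lower bounds need only deterministic memoryless adversaries.

**The objective:** Multiply all returns by $1-\gamma$. Let $V^\pi(s)$ be the unattacked return, $U^\pi(s)$ the worst-case attacked return, and $V^*(s)$ the unattacked optimum. We take ACoE to be $V^\pi-U^\pi$, with both runs started from the same true state. For a robustness weight $\lambda\in(0,1]$, maximizing $V-\lambda\,\mathrm{ACoE}$ is the same as minimizing

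$$\mathcal L(\pi)=\mathbb E_{s\sim p/Z}\big[V^*(s)-(1-\lambda)V^\pi(s)-\lambda U^\pi(s)\big]\in[0,1].$$

**Definition 3.1 (Local rule).** Let $k\ge1$ be an integer. The *view* at $o$ lists the states within distance $k$ of $o$, together with $p(s)$, $R(s,\cdot)$ and $T(s'\mid s,\cdot)$ for listed $s,s'$.

- A *memoryless rule of radius $k$* computes $\pi(o)$ from $o$ and its view.
- A *rule with memory* may also use its earlier observations, views, actions and private coins.

Either kind may use a random seed that is drawn before deployment and known to the adversary. Its loss is then averaged over the seed. Computation is unrestricted, and all maps are Borel.

**States that actions do not affect:** Call an MDP *exogenous* if $T$ does not depend on the action and leaves $p$ invariant. Let $\rho(d,m,k)$ be the infimum of the factors $\rho$ for which some memoryless rule of radius $k$ guarantees

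$$\mathcal L(\pi)\le\rho\min_{\pi'\text{ memoryless}}\mathcal L(\pi')$$

in every exogenous MDP with these $d$ and $m$. Put

$$q=\min\{d,\lfloor\log_2m\rfloor\},\qquad \Phi(d,m,k)=\frac d{k^2}+\frac{\sqrt{dq}}k .$$

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$, $m\ge2$, $k\ge2$, $\gamma$ and $\lambda$,*

$$c\,\Phi(d,m,k)\le\log\rho(d,m,k)\le C\,\Phi(d,m,k).$$

*The lower bound also holds for $k=1$.*

At the radii of A2B and A3B, the factor is exponential in $d$ even with two actions.

The theorem also limits repeated use of these beliefs. In an exogenous MDP, the continuation terms of the value and C-ACoE recursions are the same for all actions. Policy improvement at $o$ therefore ranks actions by $(1-\lambda)R(o,a)+\lambda R(b(o),a)$, where $b(o)$ is the belief and $R$ is extended by a constant outside $\mathcal S$. A2B builds $b(o)$ from the current policy within distance one of $o$. A3B, whose surrogate attack from $s$ searches $N(s)$, uses distance two. Induction on the rounds gives the following.

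**Corollary 3.3.** *Suppose $\pi_0(o)$ depends only on $R(o,\cdot)$, and $\pi_{j+1}(o)$ depends only on $R$ and $\pi_j$ within distance two of $o$. Then $\pi_j$ has radius $2j$. For $j\ge1$, its worst-case factor over exogenous MDPs is at least $\exp(c\,\Phi(d,m,2j))$, so a constant factor needs $\Omega(\sqrt{dq})$ rounds.*

**States that actions control:** An MDP has *step at most $D$* if $T(s'\mid s,a)>0$ implies $\|s'-s\|\le D$. Over such MDPs, with any finite action set, let $\mathcal E_{\rm obs}(d,k)$ be the best worst-case excess loss of a memoryless rule of radius $k$ over the best memoryless policy. Define $\mathcal E_{\rm hist}(d,k)$ in the same way, with memory allowed on both sides.

**Theorem 3.4.** *Fix $\gamma$, $\lambda$ and $D\ge4$. For all $d\ge2$ and $k\ge1$,*

$$\mathcal E_{\rm obs}(d,k)=\Theta\big(\min\{1,d/k\}\big),\qquad \mathcal E_{\rm hist}(d,k)=\Theta\big(\min\{1,\sqrt d/k\}\big),$$

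*with constants depending only on $\gamma,\lambda,D$. The first lower bound uses $6^{d-1}$ actions, in MDPs where a deterministic memoryless policy has $\mathcal L=0$. The second uses two actions.*

Since the optimum is zero in the first family, no finite factor is possible in general once actions affect the state. The next result shows how severe the failure is below radius $\sqrt d$.

**Theorem 3.5.** *For every $\delta\in(0,1/4)$ there is $C_\delta$ such that the following holds whenever $d\ge C_\delta k^2$. For every rule of radius $k$, with or without memory, there is an exogenous MDP with two actions and rewards in $\{0,1\}$ in which:*

- *a deterministic memoryless policy has return $1$ without attack and at least $1-\delta$ under every attack;*
- *uniformly random actions have return $1/2$;*
- *the rule has worst-case attacked return at most $1/2+\delta$.*

A neural policy can carry global information in its weights. A fixed amount of such information does not change our rates.

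**Proposition 3.6.** *The lower bounds of Theorems 3.2 and 3.4 hold, with their constants halved, for rules that also receive $Z$ and $B$ bits computed from the whole MDP. Here $B$ is arbitrary, and the size of the hard MDP depends on $B$.*

All proofs are in Appendix A.

## 4 Minimizing ACoE within a Given Radius

Our main defenses solve the robust problem inside overlapping windows and combine the solutions. For $h>0$, define the probability densities

$$g_h(x)=\frac3{2h^3}(h-|x|)_+^2,\qquad G(z)=\prod_{i=1}^dg_{h+1}(z_i).$$

**Lemma 4.1.** *For any $u_1,\dots,u_m\in[-1,1]^d$,*

$$\int\min_jG(z-u_j)\,dz\ \ge\ \alpha_m:=\exp\Big(-\frac{15d}{h^2}-\frac{20\sqrt{d\log m}}h\Big).$$

**Loss terms:** In an exogenous MDP, let $\ell(s,a)=\max_{a'}R(s,a')-R(s,a)$, extended linearly to action distributions. Give each state two terms $(s_j,O_j,w_j)$, namely $(s,\{s\},(1-\lambda)p(s))$ and $(s,N(s),\lambda p(s))$. For memoryless $\pi$, stationarity gives

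$$Z\mathcal L(\pi)=F(\pi):=\sum_jw_jx_j(\pi),\qquad x_j(\pi)=\sup_{o\in O_j}\ell(s_j,\pi(o)).\tag{1}$$

The sets $O_j$ divide the observations into finitely many classes, so minimizing any nonnegative combination of the $x_j$ is a finite linear program. We always omit terms of weight zero and take the first optimal vertex in a fixed order.

**Algorithm 1 (Windowed defense at observation $o$).**

1. For each center $z$, let $\pi^z$ minimize $\sum_jw_jG(z-s_j)x_j(\pi)$.
2. Give term $j$ the allowance $\bar x_j=\int G(z-s_j)x_j(\pi^z)\,dz$.
3. Play a distribution $\pi(o)$ minimizing $\max_{j:\,o\in O_j}\big[\ell(s_j,\pi(o))-\bar x_j/\alpha_m\big]$.

This rule has radius $2h+3$. By the minimax theorem, step 3 is greedy with respect to a belief on $N(o)$, so the rule is itself belief-based. Exponentially many states may be compatible with $o$, but Helly's theorem lets us treat them $m$ at a time. That is the source of the factor $\sqrt{\log m}$.

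**Using memory:** In a controlled MDP, mixing window policies afresh at each step can destroy their coordination. An agent with memory can instead draw one window near its first observation and follow that window's policy for the whole episode.

## 5 Hard Instances

### 5.1 Hiding which states to give up

In the first family, a good defense gives up the lightest of several classes of states. A local view reveals only part of the evidence about which class that is.

**One coordinate:** Fix an odd $M\ge3$ and put

$$K=4M(M+1),\qquad L=(M+1)(k+2),\qquad\eta=1/(KL).$$

Take a path with vertices $v=0,\dots,L$ placed at $2v$. Its edges $e=\{e-1,e\}$, for $e=1,\dots,L$, are placed at $2e-1$. Vertex $v$ has color $\chi(v)=(-1)^v$.

Draw a uniform sign $\sigma$, and then a uniform $\xi\in\{\pm1\}^M$ with $\sum_j\xi_j=\sigma$. Give vertex $v$ the weight $w(v)=K\deg(v)$, and add $\chi(v)\xi_j$ at the two vertices $j(k+2)$ and $j(k+2)+1$, for each $j$. Color $a\in\{\pm1\}$ then has total weight $KL(1+a\sigma\eta)$.

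**Lemma 5.1.** *There are a distribution $P$ on edges and a randomized attack moving each vertex to an incident edge, both depending on $\xi$, such that:*

1. *the weight of color $a$ arriving at $e$ is $KL(1+a\sigma\eta)P(e)$;*
2. *if $e\sim P$, and $I$ consists of $e$ and the weights within distance $k$ of it, then $|\mathbb E[\sigma\mid I]|\le2/M$.*

**Many coordinates:** Take $t$ blocks of $n$ independent paths, where $n$ is odd, $tn\le d$ and $2^t\le m$. A state is a tuple of vertices whose colors agree within each block. Unused coordinates are zero. A state $s$ thus has a color $\chi(s)\in\{\pm1\}^t$ and a weight $w(s)=\prod_iw_i(v_i)$.

The state never moves. The actions are the colors, with duplicates if $m>2^t$. Playing the color of the true state is an *error*. We put the weights in one of two places:

- **Version P:** $p=w$ and $R(s,a)=1-\mathbb 1[a=\chi(s)]$.
- **Version R:** $p=1$ and $R(s,a)=1-(2K+1)^{-tn}w(s)\mathbb 1[a=\chi(s)]$.

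Let $\mathrm{Err}(\pi)$ be the sum over $s$ of $(KL)^{-tn}w(s)$ times the worst-case discounted frequency of errors from $s$. For independent uniform signs $\sigma_i$, define

$$\Lambda_n(x)=\mathbb E\min_{a=\pm1}\prod_{i=1}^n(1+a\sigma_ix).$$

**Lemma 5.2.** *In either version, every rule of radius $k$, with or without memory, has $\mathbb E\,\mathrm{Err}(\pi)\ge\Lambda_n(2\eta/M)^t$. Each instance has a deterministic memoryless policy $\pi^\circ$ that never errs without attack, and $\mathbb E\,\mathrm{Err}(\pi^\circ)\le\Lambda_n(\eta)^t$.*

### 5.2 Hiding how to coordinate

In the second family, the agent must name the same bits twice, while the adversary chooses where it is asked.

Put $n=d-1$ and $L=6(k+1)$. Draw independent uniform bits $\theta_i(v)\in\mathbb Z_2$ for $i\le n$ and $1\le v<L$. The action set is $(\mathbb Z_3\times\mathbb Z_2)^n$. If the $i$th component of an action is $(j,y)$, its *reading at $v$* is

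$$\begin{cases}y&\text{if }j\equiv v\pmod 3,\\ y-\theta_i(v)&\text{if }j\equiv v+1\pmod 3,\\ \text{undefined}&\text{otherwise.}\end{cases}$$

The initial state is $(2x,0)$, with $x$ uniform in $\{1,\dots,L-1\}^n$. Action $a$ leads to $(2x,3+\iota(a))$, where $\iota$ is a fixed injection into $[0,1]$. The next action $a'$ leads to the absorbing state $(2x,6)$. This second step pays $1$ if, for every $i$, the components $a_i$ and $a'_i$ have defined and equal readings at $x_i$. All other rewards are zero. The step is at most $4$.

**Lemma 5.3.** *Each of these MDPs has a deterministic memoryless policy with $\mathcal L=0$. Every memoryless rule of radius $k$ satisfies*

$$\mathbb E\,\mathcal L(\pi)\ge\frac{\lambda\gamma(1-\gamma)}4\Big(1-e^{-n/(3L)}\Big).$$

## 6 Discussion and Limitations

Changing the score in A2B or A3B, or adding a fixed number of levels of adversarial reasoning, leaves a worst-case factor exponential in the dimension. In controlled MDPs, memory lowers the radius needed for small additive error from $d$ to $\sqrt d$, and no further.

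These are worst-case statements about information. The hard MDPs have exponentially many states and our lower-bound constants are small, so the results do not predict benchmark scores. They do not cover global training with unrestricted capacity, or belief updates run to convergence. The matching defenses are not claimed to be efficient. We leave open the rates for other norms, and whether the $d/k$ lower bound of Theorem 3.4 holds with a bounded number of actions.

## A Proofs

The averaged lower bounds hold for each value of a rule's seed. We fix the seed when proving them, and average over it before selecting a hard instance.

### A.1 The window estimate

**Proof of Lemma 4.1.** Let $x\sim g_h$ and $|u|\le1$. Put $r=h-|x|$ and $\zeta=1+|x|-|x-u|\in[0,2]$. Then

$$Y(x,u):=\log\frac{g_h(x)}{g_{h+1}(x-u)}=3\log(1+1/h)-2\log(1+\zeta/r).$$

Hence $|Y|\le4/r$ and $Y\le3/h-2\zeta/r+4/r^2$. The density of $r$ is $3r^2/h^3$ on $[0,h]$, so

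$$\mathbb E\frac1r=\frac3{2h},\qquad\mathbb E\frac1{r^2}=\frac3{h^2},\qquad\mathbb E\frac{(1-|x|)_+}r\le\frac3{2h^2}.$$

Averaging $\zeta$ over the sign of $x$ gives $1-(|u|-|x|)_+\ge1-(1-|x|)_+$. The terms of order $1/h$ therefore cancel, and $\mathbb EY\le15/h^2$.

Now take independent $z_i\sim g_h$ and write $Y_{ij}=Y(z_i,u_{j,i})$. Jensen's inequality gives

$$\int\min_jG(z-u_j)\,dz\ge\mathbb E\exp\Big(-\max_j\sum_iY_{ij}\Big)\ge\exp\Big(-\mathbb E\max_j\sum_iY_{ij}\Big).$$

For independent uniform signs $\varepsilon_i$ and fixed vectors $y_1,\dots,y_m$, the standard sub-Gaussian bound is $\mathbb E\max_j\langle\varepsilon,y_j\rangle\le\sqrt{2\log m}\max_j\|y_j\|_2$. By symmetrization and this bound,

$$\mathbb E\max_j\sum_i(Y_{ij}-\mathbb EY_{ij})\le2\sqrt{2\log m}\;\mathbb E\Big(\sum_i\frac{16}{r_i^2}\Big)^{1/2}\le\frac{20\sqrt{d\log m}}h.$$

Adding the means proves the lemma. ∎

### A.2 The first family

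**Proof of Lemma 5.1.** Put $f(v)=w(v)/\big(K(1+\chi(v)\sigma\eta)\big)$. The sum of $f$ over each color is $L$, and

$$\sum_v|f(v)-\deg(v)|\le\frac{2M/K+2L\eta}{1-\eta}\le\frac1M.$$

Define $y_e=\sum_{v<e}(-1)^{e-1-v}f(v)$. Then $y_0=y_{L+1}=0$ and $y_v+y_{v+1}=f(v)$. Replacing $f$ by $\deg$ would give $y_e=1$ on every edge. Thus $|y_e-1|\le1/M$ for $1\le e\le L$. Summing over one color gives $\sum_ey_e=L$.

Move $v$ to an incident edge $e$ with probability $y_e/f(v)$, and set $P(e)=y_e/L$. The endpoint of color $a$ sends weight $K(1+a\sigma\eta)y_e$ to $e$, which proves claim 1.

Two vertices visible from the same edge have indices differing by at most $k$. A view therefore reveals at most one $\xi_j$. This changes the odds of $\sigma$ by a factor of at most $(M+1)/(M-1)$. The likelihood $P(e)$ always lies in $[1-1/M,1+1/M]/L$, so it changes the odds by at most the same factor. Consequently

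$$|\mathbb E[\sigma\mid I]|\le\frac{(M+1)^2-(M-1)^2}{(M+1)^2+(M-1)^2}\le\frac2M.\qquad∎$$

**Proof of Lemma 5.2.** Write $a(i)$ for the entry of the color $a$ in the block containing coordinate $i$. After division by $(KL)^{tn}$, color $a$ has total weight

$$W_a=\prod_i(1+a(i)\sigma_i\eta).$$

Let $\pi^\circ$ play a color minimizing $W_a$ at every observation outside $\mathcal S$. At $o\in\mathcal S$, let it play a color other than $\chi(o)$. Distinct states are at distance at least two, so none can be shown as another. Thus $\pi^\circ$ never errs without attack, and $\mathrm{Err}(\pi^\circ)\le\min_aW_a$. This minimum factors over the blocks and has mean $\Lambda_n(\eta)^t$.

For the lower bound, apply the attack of Lemma 5.1 independently in each coordinate. Draw the observation $e$ once and show it forever. This is a mixture of deterministic memoryless attacks.

The view at $e$ is determined by $I=(I_i)_i$. So is the discounted average $\bar\pi(\cdot\mid I)$ of the rule's action distributions, even if the rule has memory. By claim 1, color $a$ sends normalized weight $W_a\prod_iP_i(e_i)$ to $e$. With $e_i\sim P_i$, the pairs $(\sigma_i,I_i)$ are independent. Writing $\mu_i=\mathbb E[\sigma_i\mid I_i]$, we obtain

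$$\mathbb E\,\mathrm{Err}(\pi)\ge\mathbb E\sum_a\bar\pi(a\mid I)W_a\ge\mathbb E\min_a\prod_i(1+a(i)\mu_i\eta).$$

The $\mu_i$ are independent, have mean zero, and lie in $[-2/M,2/M]$. The last minimum is concave in each $\mu_i$ separately. Replacing each $\mu_i$ in turn by a uniform element of $\{\pm2/M\}$ therefore cannot increase its mean. The result is $\Lambda_n(2\eta/M)^t$. ∎

**Lemma A.1.** *For odd $n$ and $0\le x<1$,*

$$-(\log\Lambda_n)'(x)\ge\max\{\sqrt n/2,\,nx\},\qquad\Lambda_n(x)\ge1-2x\sqrt n.$$

*If also $x\le n^{-1/2}$, then $-\Lambda_n'(x)\ge\sqrt n/4$.*

**Proof.** The minimizing $a$ opposes the majority of the $\sigma_i$, so $\Lambda_n(x)=2\Pr[\mathrm{Bin}(n,(1-x)/2)>n/2]$. Its derivative is a constant multiple of $\varphi(x)=(1-x^2)^{(n-1)/2}$. Since $\Lambda_n(0)=1$ and $\Lambda_n(1)=0$,

$$\Lambda_n(x)=\frac1H\int_x^1\varphi,\qquad H=\int_0^1\varphi.$$

Bernoulli's inequality gives $\varphi\ge1/2$ on $[0,n^{-1/2}]$. Also $\varphi(x)\le e^{-(n-1)x^2/2}$. Hence $1/(2\sqrt n)\le H\le2/\sqrt n$, which proves the last two claims.

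For $y\ge x$ we have $(1-y^2)/(1-x^2)\le1-(y-x)^2$, so $\int_x^1\varphi\le H\varphi(x)$. For $x>0$ we also have

$$\int_x^1\varphi\le\frac1x\int_x^1y\varphi(y)\,dy\le\frac{\varphi(x)}{nx}.$$

These two bounds prove the first claim. ∎

### A.3 Proof of Theorem 3.2

**Lower bound.** Use version R with $M=3$, so that $\eta\ge1/(576k)$. Take $t=q$, and let $n$ be the largest odd integer at most $d/q$. Then $n\ge d/(3q)$.

There is a constant $\kappa>0$, common to all the instances, such that $\mathcal L(\pi)\ge\kappa\,\mathrm{Err}(\pi)$ for every $\pi$. Equality holds for $\pi^\circ$, which has no unattacked loss. Averaging any approximation guarantee over the instances and applying Lemmas 5.2 and A.1 gives

$$\log\rho\ge q\log\frac{\Lambda_n(2\eta/3)}{\Lambda_n(\eta)}\ge\frac{q\eta}3\max\Big\{\frac{\sqrt n}2,\frac{2n\eta}3\Big\}\ge c\,\Phi(d,m,k).$$

**Upper bound for $k\ge4$ and $q<d$.** Run Algorithm 1 with $h=(k-3)/2\ge k/8$. Let $\pi'$ minimize $F$. Optimality in each window gives

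$$\sum_jw_j\bar x_j\le\int\sum_jw_jG(z-s_j)x_j(\pi')\,dz=F(\pi').\tag{2}$$

Fix $o$. For each term with $o\in O_j$, let $\mathcal C_j$ be the convex set of action distributions $\beta$ with $\ell(s_j,\beta)\le\bar x_j/\alpha_m$.

Take any nonempty set $J$ of at most $m$ of these terms. Mix the distributions $\pi^z(o)$ with density proportional to $\min_{j\in J}G(z-s_j)$. Each $s_j$ is within distance one of $o$, so the normalizer is at least $\alpha_m$ by Lemma 4.1. For $j\in J$, the loss of this mixture is at most

$$\alpha_m^{-1}\int G(z-s_j)x_j(\pi^z)\,dz=\bar x_j/\alpha_m.$$

Thus any $m$ of the sets $\mathcal C_j$ intersect. They lie in a simplex of dimension $m-1$, so by Helly's theorem they all intersect. Step 3 selects a common point.

It follows that $x_j(\pi)\le\bar x_j/\alpha_m$ for all $j$. By (2), $F(\pi)\le F(\pi')/\alpha_m$. Since $\log m\le2q$ in this case, $\log(1/\alpha_m)=O(\Phi)$.

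**Upper bound for $k\in\{2,3\}$ or $q=d$.** Put $h=(k-1)/2$. Let $\pi^z$ minimize the sum of the terms of (1) with $\|s_j-z\|\le h+1$. Let $\pi(o)$ be the average of $\pi^z(o)$ over $\|z-o\|\le h$. This rule has radius $k$, and

$$x_j(\pi)\le(2h)^{-d}\int_{\|z-s_j\|\le h+1}x_j(\pi^z)\,dz.$$

Summing as in (2) gives $F(\pi)\le(1+1/h)^dF(\pi')\le e^{4d/k}F(\pi')$. In these cases $d/k=O(\Phi)$. ∎

### A.4 Proof of Theorem 3.5

Evaluate the rule's policy with $\lambda=1$, and use version P with $t=1$. Let $A=4\log(1/\delta)$. Choose an odd $M\ge8A/\delta$, and then an odd $n$ with $A\le\eta\sqrt n\le2A$. This requires only $n\le C_\delta k^2$ coordinates. Lemma A.1 gives

$$\Lambda_n(\eta)\le e^{-A/2}=\delta^2,\qquad\Lambda_n(2\eta/M)\ge1-\delta.$$

Here $Z\mathcal L=(KL)^n\mathrm{Err}$ and $\mathbb EZ=2(KL)^n$. Reweight the law of the instance by $Z/\mathbb EZ$. Under the new law, Lemma 5.2 gives $\mathbb E\mathcal L(\pi)\ge(1-\delta)/2$ and $\mathbb E\mathcal L(\pi^\circ)\le\delta^2/2$.

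By Markov's inequality, $\mathcal L(\pi^\circ)>\delta$ has probability at most $\delta/2$. Since $\mathcal L\le1$, some instance has both $\mathcal L(\pi^\circ)\le\delta$ and $\mathcal L(\pi)\ge1/2-\delta$. In every state exactly one action pays $1$, so $V^*=1$ and random actions have return $1/2$. ∎

### A.5 The second family

**Proof of Lemma 5.3.** *A perfect policy.* Let $\psi_i(e)=\sum_{v<e}\theta_i(v)$. At observation $o$, choose $e_i\in\{1,\dots,L\}$ with $2e_i-1$ nearest to $o_i$, and play $(e_i\bmod3,\psi_i(e_i))$ in component $i$. Under any attack, $e_i\in\{x_i,x_i+1\}$. In both cases the reading at $x_i$ is $\psi_i(x_i)$, so the policy always collects the reward.

*Good states.* Fix a memoryless rule. Identify each $e\in\{1,\dots,L\}^n$ with the observation $(2e-\mathbf 1,0)$. Let $\mathrm{maj}_i(e,v)$ be the bit, if there is one, that the $i$th component of $\pi(e)$ reads at $v$ with probability greater than $1/2$. Let $\mathbf u_i$ be the $i$th unit vector. Say that $e$ and $e+\mathbf u_i$ are *linked* if $\mathrm{maj}_i(e,e_i)$ and $\mathrm{maj}_i(e+\mathbf u_i,e_i)$ exist and agree.

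From $x$, the adversary first shows the worst corner in $x+\{0,1\}^n$, and then shows $(2x,3)$. The two actions are independent. Call $x$ *good* if the reward is collected with probability greater than $1/2$.

Suppose two independent readings are defined and equal with probability greater than $1/2$. Then each has a majority bit, with probabilities $a,a'>1/2$, say. These bits coincide, since otherwise the agreement probability is at most $a(1-a')+(1-a)a'<1/2$. So at a good $x$, every corner has the same majority readings as the second action. In particular, all adjacent corners are linked.

*Broken lines.* Consider a line of $L$ corners in direction $i$. Index its corners by $1,\dots,L$ and drop the subscript $i$. Put $v_0=L/2$. Call the line *broken* if the corners $v$ and $v+1$ are unlinked for some $v$ with $|v-v_0|\le k$. We claim that each line is broken with probability at least $1/2$.

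If $\mathrm{maj}(e,e-1)$ and $\mathrm{maj}(e,e)$ both exist, a single component $(j,y)$ has both readings, since two events of probability greater than $1/2$ intersect. This forces $j\equiv e$, and therefore

$$\mathrm{maj}(e,e)=\mathrm{maj}(e,e-1)+\theta(e-1).$$

On an unbroken line, these identities and the links give

$$\mathrm{maj}(v_0+k+1,\,v_0+k)-\mathrm{maj}(v_0-k,\,v_0-k)=\sum_{v=v_0-k}^{v_0+k-1}\theta(v).$$

The two corners on the left are at distance at least $2k+1$ from every state with $x_i=v_0$. Hence neither the existence nor the value of the left side depends on $\theta(v_0)$. The right side flips with that bit, which proves the claim.

*Counting good states.* Let $A_0=\{1,\dots,L\}^n$ and

$$A_i=\{e:\ e\text{ and }e+\mathbf u_i\text{ lie in }A_{i-1}\text{ and are linked}\}.$$

Every good $x$ lies in $A_n$. Let $\beta_i$ be the density of $A_i$ in $\{1,\dots,L-1\}^i\times\{1,\dots,L\}^{n-i}$.

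Suppose a line in direction $i$ contains $a$ points of $A_{i-1}$, forming $r$ maximal linked runs. It then contains $a-r$ points of $A_i$, so its density falls by

$$\frac aL-\frac{a-r}{L-1}=\frac{r-a/L}{L-1}\ge0.$$

On a broken line every run has at most $2L/3$ points, so $r-a/L\ge1/3$ whenever $a>0$. On every line, the fall is therefore at least $(a/L-\mathbb 1[\text{unbroken}])/(3L)$. Averaging over the lines and over $\theta$ gives

$$\mathbb E\beta_i-\tfrac12\le\Big(1-\frac1{3L}\Big)\big(\mathbb E\beta_{i-1}-\tfrac12\big).$$

Thus $1-\mathbb E\beta_n\ge\frac12(1-e^{-n/(3L)})$. At every $x$ that is not good, $V^*-U^\pi\ge\gamma(1-\gamma)/2$. Since $\mathcal L\ge\lambda\,\mathbb E_s[V^*-U^\pi]$, the lemma follows. ∎

### A.6 Proof of Theorem 3.4

**Lower bounds.** Lemma 5.3 gives the bound on $\mathcal E_{\rm obs}$.

For $\mathcal E_{\rm hist}$, use version P with $t=1$ and $M=3$. Its step is zero. Let $n$ be the largest odd integer at most $\min\{d,\eta^{-2}\}$. Lemmas 5.2 and A.1 give

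$$\frac{\mathbb E\big[Z(\mathcal L(\pi)-\mathcal L(\pi^\circ))\big]}{\mathbb EZ}\ge\frac\lambda2\big(\Lambda_n(2\eta/3)-\Lambda_n(\eta)\big)\ge\frac{\lambda\eta\sqrt n}{24}.$$

Some instance has at least this excess loss, which is $\Omega(\lambda\min\{1,\sqrt d/k\})$.

**Stopped problems.** Write $J^\pi=(1-\lambda)V^\pi+\lambda U^\pi$. For a set of states $X$, let $J_X^\pi$ be the same quantity when all rewards stop at the first time the true state is outside $X$. Then $0\le J_X^\pi\le J^\pi$, and $J_X^\pi$ depends only on the model inside $X$.

Below we optimize weighted averages of $J_X^\pi$ to within $1/k$. To do so measurably, we take the first maximizer in a fixed finite $1/k$-net of the attainable vectors $(J_X^\pi(s))_{s\in X}$.

**Upper bound without memory.** Use the seed to shift a grid of cubes of side $k$ uniformly at random. For a cell $Q$, let $X=\{s:N(s)\subseteq Q\}$. At observations in $Q$, follow a memoryless policy that optimizes the $p$-weighted average of $J_X^\pi$ over $X$. This rule has radius $k$. While the state remains in $X$, the adversary can show only observations in $Q$, so the combined policy earns at least the stopped value.

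For an initial state $s$, let $\tau$ be the least integer $j\ge0$ for which the cube of radius $1+Dj$ about $s$ is not contained in the cell of $s$. A run from $s$ cannot stop before time $\tau$. So stopping costs any comparison policy at most $\gamma^\tau$. A union bound over the coordinates gives $\Pr[\tau\le j]\le2d(1+Dj)/k$, and hence

$$\mathbb E\gamma^\tau=(1-\gamma)\sum_{j\ge0}\gamma^j\Pr[\tau\le j]\le\frac{2d}k\Big(1+\frac{D\gamma}{1-\gamma}\Big).$$

The excess loss is at most this quantity plus $1/k$, and it is always at most $1$.

**Upper bound with memory.** We may assume $k\ge\max\{6,\sqrt d\}$, since otherwise the trivial bound suffices. Use the window $G$ with $h+1=k/3$. Let $X(z)$ be the states within distance $2k/3$ of $z$. Let $\pi^z$ optimize the average of $J_{X(z)}^\pi(s)$ with weights $p(s)G(z-s)$, over policies with memory. If all these weights vanish, let $\pi^z$ be a fixed policy.

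On its first observation $o$, the agent privately draws $z$ with density $G(z-o)$ and follows $\pi^z$ throughout. This uses only the view at $o$.

A run from a state with $G(z-s)>0$ needs more than $k/(3D)$ steps to leave $X(z)$. So for every comparison policy $\pi'$,

$$\sum_s\frac{p(s)}Z\int G(z-s)J^{\pi^z}(s)\,dz\ \ge\ \sum_s\frac{p(s)}ZJ^{\pi'}(s)-\gamma^{k/(3D)}-\frac1k.\tag{3}$$

Without attack, the agent's return from $s$ is exactly $\int G(z-s)V^{\pi^z}(s)\,dz$. Under attack, $o$ is chosen before $z$ is drawn, so the return is at least

$$\inf_{o\in N(s)}\int G(z-o)U^{\pi^z}(s)\,dz\ \ge\ \int G(z-s)U^{\pi^z}(s)\,dz-(1-\alpha_2).$$

The inequality holds because, by Lemma 4.1, the two densities have total variation distance at most $1-\alpha_2=O(\sqrt d/k)$. Together with (3), this bounds the excess loss by $O_{\gamma,D}(\sqrt d/k)$. ∎

### A.7 Proof of Proposition 3.6

Each lower bound above uses a distribution on finitely many MDPs, each with a comparison policy $\pi^\circ$. In the second family, $\pi^\circ$ is the perfect policy. Put

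$$X=Z\big(\mathcal L(\pi)-a\,\mathcal L(\pi^\circ)-a'\big).$$

For Theorem 3.2 take $(a,a')=(e^{c\Phi/2},0)$. For Theorem 3.4 take $a=1$, and let $a'$ be half the proved excess. The proofs show that $\mathbb EX\ge c_0$ for every rule of the relevant kind, where $c_0>0$ does not depend on the rule. Also, $X$ is bounded uniformly over rules.

Place $n'$ independent copies of the random MDP at mutual distances greater than $2k+2$. No run or reachable view meets two copies. The value of $X$ for the union is therefore the sum of its values $X_i$ for the copies.

The total weight of the union is determined by how many copies there are of each type. So the extra input ranges over at most $2^B(n'+1)^{O(1)}$ values. For each fixed value and seed, the $X_i$ are independent and bounded, and each has mean at least $c_0$. Hoeffding's inequality and a union bound give

$$\mathbb E\min_{\text{extra input}}\sum_iX_i\ \ge\ c_0n'-O\Big(\sqrt{n'(B+\log n')}\Big),$$

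with constants independent of $n'$ and $B$. This is positive for large $n'$. Hence some union satisfies $\mathcal L(\pi)>a\,\mathcal L(\pi^\circ)+a'$ after averaging over the seed, however the extra input is chosen. ∎
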